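# A Counterexample to the Stable Equilibrium Conjecture for Continuous-Time Opinion Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

*Bounded-confidence* models describe how a population splits into clusters of opinion: each agent is attracted by the agents whose opinions lie within distance 1 of its own. For the continuous-time model, Blondel, Hendrickx and Tsitsiklis (2010) determined which clustered equilibria are *stable*. They conjectured that $n$ agents, drawn from any density bounded above and below on an interval, reach a stable equilibrium with probability tending to 1.

We disprove this conjecture. We construct a smooth density, bounded below on its support, for which the limit is unstable with probability at least 0.49 for all large $n$. The proof adapts the method by which Arora, Hu and Kothari analyzed t-SNE: the clusters shrink, while their centroids retain the $n^{-1/2}$ fluctuations of the random initialization.

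We also show that if the length of the support may depend on $n$, with the density bounds kept fixed, then the stability criterion can fail by $\Omega(n^{-0.04})$ with probability 0.99.

## 1 Introduction

A basic model of opinion formation, due to Krause (2000) and Hegselmann and Krause (2002), lets each agent listen only to opinions close to its own. Blondel, Hendrickx and Tsitsiklis (2010) studied its symmetric, continuous-time form

$$\dot x_i=\frac1n\sum_{j:\,|x_j-x_i|<1}(x_j-x_i),\qquad i=1,\dots,n.\tag{1}$$

The factor $1/n$, which we have added, only rescales time. We say that two agents *see* each other if their distance is less than 1.

The opinions converge to clusters that are at least 1 apart. In simulations the clusters are much farther apart than this, often at distance about 2. The explanation proposed by Blondel et al. is that a few agents left between two nearby clusters will pull them together, and that a large population should always supply such agents. The goal of this paper is to decide whether it does.

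**Formalizing Stability.** An *equilibrium* is a configuration in which any two opinions are equal or at least 1 apart. The *weight* of a cluster is the fraction of the agents that it contains.

**Definition 1.1** (Stable equilibrium). *Add one agent of weight $\lambda$, at any position, to an equilibrium and run the weighted dynamics. The equilibrium is stable if the largest possible displacement of the original agents tends to 0 as $\lambda\to0$.*

Blondel et al. (2010, Theorem 3) proved that an equilibrium is stable if and only if every two clusters, with positions $a,b$ and weights $W_a,W_b$, satisfy

$$|a-b|>1+\frac{\min\{W_a,W_b\}}{\max\{W_a,W_b\}}.\tag{2}$$

**Conjecture 1.2** (Blondel et al., 2010, Conjecture 1). *Let the initial opinions be i.i.d. with a bounded density that has connected support and is bounded below by a positive number on its support. Then the probability that (1) converges to a stable equilibrium tends to 1 as $n\to\infty$.*

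### 1.1 Our Results

Our main result is that the conjecture is false, and that stability does not even obey a zero-one law.

**Theorem 1.3** (Informal, see Theorem 3.1). *There is a smooth, strictly positive density on a compact interval such that, for all large $n$, the limit of (1) is unstable with probability at least 0.49 and stable with probability at least 0.49.*

**Proof Technique.** We follow the plan of Arora, Hu and Kothari (2018). They show that the clusters in a t-SNE embedding shrink, that each centroid barely moves because the forces inside a cluster cancel, and that the initial centroids are anti-concentrated at scale $n^{-1/2}$. The geometry of the output is thus decided by sampling noise in the initialization.

We take a heavy cluster and a light cluster joined by a thin bridge of agents. We tune their distance so that an infinite population ends with equality in (2). Sampling noise should then decide on which side of (2) a finite population ends.

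Two new difficulties arise. First, the bridge moves the centroids by a constant, which is much more than $n^{-1/2}$. We show that the *random part* of this motion, summed over time, is only a small multiple of $n^{-1/2}$. Second, a single agent left between the clusters could merge them, and an approximation by the infinite population cannot detect a single agent. We give a deterministic argument that the last agent leaves the bridge by time $20\log n$.

In this example, (2) is violated by an amount of order $n^{-1/2}$. The same analysis shows that the bridge can empty under a much larger violation.

**Theorem 1.4** (Informal, see Theorem 4.1). *There are densities, one for each $n$ and with common positive upper and lower bounds, for which the limit of (1) violates (2) by $\Omega(n^{-0.04})$ with probability at least 0.99.*

### 1.2 Related Work

The main evidence for Conjecture 1.2 is in Blondel et al. (2010). They proved that a continuum of agents with such a density converges to clusters satisfying the non-strict form of (2), and that it approximates a large finite population on bounded time intervals. Our example is consistent with both results. The cancellation of internal forces is also central to their work. Stamoulas and Rathinam (2015) restate the conjecture and study stability in higher dimensions.

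Blondel et al. (2009) made a similar conjecture for Krause's discrete-time model, which does not preserve centroids and which we do not treat. For that model, Wedin and Hegarty (2015) constructed a continuum of agents that never reaches consensus. They play the concentration of a cluster against the thinning of a bridge, and Step 3 of Appendix A.2 adapts this idea. Wedin (2021) transferred consensus results from equally spaced to random populations. See Bernardo et al. (2024) for a survey. On the t-SNE side, the shrinkage step used by Arora et al. is due to Linderman and Steinerberger (2019).

## 2 Preliminaries and Notation

We write $a\pm b$ for a number in $[a-b,a+b]$. The positive constants $C,c$, and those in $O(\cdot)$, do not depend on $n$, on time, or on the parameters $\epsilon,L$ of Section 3. We take $\epsilon$ sufficiently small and then $n$ sufficiently large.

A probability measure $\nu$ generates the velocity field $v_\nu(x)=\int_{|y-x|<1}(y-x)\,d\nu(y)$, which is bounded by 1. For $x<x'$,

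$$v_\nu(x')-v_\nu(x)=\nu\big([x+1,x'+1)\big)+\nu\big((x-1,x'-1]\big)-\int_x^{x'}\nu\big((z-1,z+1)\big)\,dz.\tag{3}$$

It suffices to check this for a point mass. In particular $x+v_\nu(x)$ is nondecreasing. Hence distances between agents shrink by at most a factor $e^{-t}$ in time $t$, and agents keep their order.

**The Finite System.** For almost every initial vector, the integral form of (1) has a unique solution (Blondel et al., 2010, Theorem 1). We denote its empirical measure, distribution function and velocity field by $\hat\mu_t,\hat F_t,\hat v_t$. The $i$-th agent from the left has *rank* $i/n$.

**The Continuum.** Here the agents have ranks $\alpha\in[0,1]$ and move by $\dot x_t(\alpha)=v_t(x_t(\alpha))$, where $\mu_t$ is the law of $x_t$ and $v_t=v_{\mu_t}$. Suppose the difference quotients of $x_0$ are bounded above, and bounded below by $a>0$. Then there is a unique solution, and its difference quotients are at least $ae^{-t}$. Moreover, the right-hand side is Lipschitz at $x_t$ in the supremum norm, with constant $2+8e^t/a$ (Blondel et al., 2010, Theorem 4 and Lemma 1). By Gronwall's inequality, the solution depends continuously on $x_0$ on bounded time intervals.

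Let $F_t$ and $f_t$ be the distribution function and density of $\mu_t$, and put

$$Ku(x)=u(x+1)+u(x-1)-\int_{x-1}^{x+1}u .$$

Integration by parts gives $v_t=KF_t$ and $\hat v_t=K\hat F_t\pm1/n$. Thus $v_t$ is Lipschitz with $v_t'=Kf_t$, and along almost every trajectory

$$\tfrac{d}{dt}f_t=-f_t\,Kf_t.\tag{4}$$

**Cancellation.** In both systems the mean is constant and the convex hull of the agents shrinks. For a smooth function $\varphi$ and either solution $\nu_t$, symmetrization gives

$$\frac{d}{dt}\int\varphi\,d\nu_t=\iint\Theta\,d\nu_t\,d\nu_t,\qquad \Theta(x,y)=\tfrac12\big(\varphi'(x)-\varphi'(y)\big)(y-x)\mathbf 1_{|x-y|<1}.\tag{5}$$

## 3 Instability for a Fixed Density

Fix the constants

$$\beta=10^{-3},\quad r=10^{-4},\quad w=10^{-9},\quad D=\frac1{1-\beta},\quad \kappa=\frac{\beta w}{10},\quad\delta=\frac{\beta^2}{100}.$$

Two clusters of weights $1-\beta$ and $\beta$ at distance $D$ give equality in (2). Let $\vartheta$ be a smooth nonincreasing function equal to 1 on $(-\infty,0]$ and to 0 on $[1,\infty)$. For $L\in\mathcal I=[D+0.93w,\,D+1.07w]$, define a probability density on $[0,L]$ by

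$$f^L(x)\ \propto\ \frac{1-\beta}{w}\,\vartheta\Big(\frac{x-w}{\epsilon}\Big)+\frac\beta w\,\vartheta\Big(\frac{L-w-x}{\epsilon}\Big)+\epsilon .$$

It is smooth and strictly positive on $[0,L]$.

**Theorem 3.1.** *For every sufficiently small $\epsilon>0$ there is $L^*\in\mathcal I$ with the following property. Let the initial opinions be i.i.d. with density $f^{L^*}$. Then for all large $n$, the system (1) converges to an unstable equilibrium with probability at least 0.49, and to a stable equilibrium with probability at least 0.49.*

We first introduce the objects used in the proof. Agents starting in $[0,w]$ are *heavy*, and agents starting in $[L-w,L]$ are *light*. We divide $[0,L]$ into

$$\mathcal A=[0,r],\qquad \Gamma=(r,D-r),\qquad \mathcal B=[D-r,L].$$

No point of $\mathcal A$ sees a point of $\mathcal B$, and $f^L\le\epsilon$ on the gap $\Gamma$. For the continuum started from $f^L$, (4) gives

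$$c\epsilon\exp(-Ce^t)\le f_t\le Ce^t\quad\text{on the support of }\mu_t.\tag{6}$$

Let $T=20\log n$ and $\eta=\Lambda/\sqrt n$, where $\Lambda$ is a large absolute constant.

**Definition 3.2** (Typical sample). *A sample from $f^L$ is typical if its points are distinct, (1) has a unique solution from it, and, with $\ell=(\log n)/n$:*

1. *$|\hat\mu_0(I)-\mu_0(I)|\le\eta\,(\mu_0(I)+\eta)^{1/4}$ for every interval $I$;*
2. *every interval of length $\ell/2$ in $[0,w]$ contains at least $\lceil100\log n\rceil$ agents;*
3. *every interval of length at most $2\ell$ in $\Gamma$ contains at most $M=\lceil\delta\log n\rceil$ agents.*

**Lemma 3.3.** *For large $n$ and every $L\in\mathcal I$, the sample is typical with probability at least 0.998.*

From now on, $\nu$ denotes either the continuum or the finite system started from a typical sample. In both cases the heavy and light agents have masses $1-\beta+O(\epsilon)$ and $\beta+O(\epsilon)$, and the mean is $m_\nu=D-1\pm w$. Let $g_\nu(t)=\nu_t(\Gamma)$. Let $Z_t$ be the convex hull of the heavy agents, translated by $+1$. An agent in the interior of $Z_t$ sees only part of the heavy cluster.

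Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to 0 on $(-\infty,1/2]$ and to 1 on $[1,\infty)$. The quantity we track is the *margin*

$$\Psi_\nu(t)=\int\chi(x)\,(x-m_\nu-1)\,d\nu_t(x).$$

We write $m,g,\Psi$ for the continuum and $\hat m,\hat g,\hat\Psi$ for the finite system, and we put $\varphi(x)=\chi(x)(x-m-1)$.

If $\Gamma$ is empty at time $t$, then the agents in $\mathcal A$ and $\mathcal B$ converge to their respective centroids $a$ and $b$. With weights $W_a>W_b$, we then have

$$\hat\Psi(t)=W_aW_b\Big(b-a-1-\frac{W_b}{W_a}\Big).\tag{7}$$

So the sign of the margin decides stability. The next lemma says that the gap drains even when the margin is slightly negative.

**Lemma 3.4** (Drainage of the gap). *Suppose $\Psi_\nu(t)\ge-\kappa e^{-2\beta t}$ on $[0,\tau]$, where $\tau\le T$ in the finite case. Then for $t\le\tau$:*

(i) *the heavy agents lie in $[0,2w]$ and the light agents lie in $[D-w,D+2w]$;*

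(ii) *no agent enters $\Gamma$, and an agent in $\Gamma$ at time $t$ lies in $Z_s$ at all times $0\le s\le t/2-C$;*

(iii) *in the continuum, $f_t\le C\epsilon e^{-20t}$ on $\Gamma$ and $|\dot\Psi(t)|\le C\epsilon e^{-20t}$;*

(iv) *in the finite system, $\Gamma$ contains at most $M$ agents if $t\ge\log n$.*

Lemmas 3.3 and 3.4 are proved in Appendix A. Whenever (i) holds, a point $x\in[0,L]$ that sees heavy mass $p_A$ and light mass $p_B$ has velocity

$$v_{\nu_t}(x)=-p_A\,x+p_B\,(D-x)\pm3w.\tag{8}$$

In particular, the velocity is negative near $r$ and positive near $D-r$, and heavy agents have speed at most $5w$.

Call $L$ *balanced up to time $\tau$* if $|\Psi(t)|\le\frac\kappa2e^{-2\beta t}$ on $[0,\tau]$.

**Lemma 3.5** (Tuning the length). *For every $\tau\ge0$ and $|y|<\kappa/2$, some $L\in\mathcal I$ is balanced up to time $\tau$ and has $\Psi(\tau)=ye^{-2\beta\tau}$. Moreover, some $L^*\in\mathcal I$ is balanced up to every time.*

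**Lemma 3.6** (Tracking the centroids). *Let $L$ be balanced up to time $T$ and let the sample be typical. Then the finite system satisfies the hypothesis of Lemma 3.4 with $\tau=T$, and for $t\le T$,*

$$\hat\Psi(t)=\Psi(t)+\Delta\pm C\epsilon^{1/8}\eta,\qquad\text{where }\ \Delta=\int(\varphi(x)-\beta x)\,d(\hat\mu_0-\mu_0)(x)=O(\eta).$$

**Lemma 3.7** (Emptying the gap). *Under the hypotheses of Lemma 3.6, $\Gamma$ contains no agent of the finite system at time $T$.*

These lemmas imply the theorem.

*Proof of Theorem 3.1.* Take $L^*$ from Lemma 3.5. Then $\Psi(t)\to0$, so Lemma 3.4(iii) gives $|\Psi(T)|\le Ce^{-20T}=o(\eta)$. For a typical sample, Lemmas 3.6 and 3.7 show that (7) applies at time $T$ and that

$$\sqrt n\,\hat\Psi(T)=\sqrt n\,\Delta\pm C\epsilon^{1/8}.$$

The bounded function $\varphi(x)-\beta x$ equals $0\pm w$ on $[0,w]$ and $-\beta D\pm4w$ on $[L^*-w,L^*]$. Its variance $\sigma^2$ under $f^{L^*}$ is therefore at least $\beta^3/2$, for all small $\epsilon$. By the central limit theorem, $\sqrt n\Delta$ converges in law to $\mathcal N(0,\sigma^2)$.

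For small $\epsilon$ and large $n$, each of the events $\sqrt n\Delta<-C\epsilon^{1/8}$ and $\sqrt n\Delta>C\epsilon^{1/8}$ thus has probability at least 0.495. The theorem follows from Lemma 3.3, (7) and (2). □

### 3.1 Proof of Lemma 3.5

Let $h_L(t)=e^{2\beta t}\Psi(t)$, which is jointly continuous in $(L,t)$. A direct computation gives

$$h_L(0)=\beta(1-\beta)(L-D-w)+O(\epsilon).$$

So $|h_L(0)|<\kappa$ on $\mathcal I$. Also $h_L(0)<-\kappa/2$ at the left end of $\mathcal I$, and $h_L(0)>\kappa/2$ at the right end.

As long as $|h_L|\le\kappa$, Lemma 3.4(iii) gives $\dot h_L=2\beta h_L+O(\epsilon)$. Let $\tau_L\in[0,\infty]$ be the first time at which $|h_L|\ge\kappa/2$. If $\tau_L$ is finite, then $|h_L|$ is strictly increasing just after $\tau_L$. Hence $\min\{\tau,\tau_L\}$ is continuous in $L$, and so is $h_L(\min\{\tau,\tau_L\})$.

By the intermediate value theorem, the latter equals $y$ for some $L$. Since $|y|<\kappa/2$, this $L$ has $\tau_L>\tau$, which proves the first claim. The lengths balanced up to time $\tau$ form nonempty compact sets that decrease with $\tau$, and we take $L^*$ in their intersection. □

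### 3.2 Proof of Lemma 3.6

Only interactions involving the gap change the margin, so we compare the two systems there. Let $G_t=\hat F_t-F_t$, and let $\omega(t)$ be the supremum of $|\hat\mu_t(I)-\mu_t(I)|$ over intervals $I\subseteq\Gamma$. Equivalently, $\omega(t)$ is the oscillation of $G_t$ on $\Gamma$.

**Lemma 3.8.** *Suppose both systems satisfy the hypothesis of Lemma 3.4 on $[0,\tau]$, with $\tau\le T$. Then for $t\le\tau$,*

$$\|G_t\|_\infty\le C\eta e^{3t}\qquad\text{and}\qquad\omega(t)\le C\eta\min\{\epsilon^{1/4},(1+t)^{-2}\}.$$

*Proof of Lemma 3.6.* Since $\|G_0\|_\infty\le2\eta$, integration by parts shows that $\Delta$, $\hat m-m$ and $\hat\Psi(0)-\Psi(0)$ are $O(\eta)$. Let $\tau\le T$ be the largest time up to which $\hat\Psi(t)\ge-\kappa e^{-2\beta t}$. By (5) and the symmetry of $\Theta$,

$$\frac d{dt}\int\varphi\,d(\hat\mu_t-\mu_t)=\int\Big[\int\Theta(x,y)\,d(\hat\mu_t-\mu_t)(x)\Big]d(\hat\mu_t+\mu_t)(y).$$

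On $[0,L]$, the function $\Theta(\cdot,y)$ has supremum and total variation at most $C$. We have $\varphi'=0$ on $\mathcal A$ and $\varphi'=1$ on $\mathcal B$, so $\Theta(x,y)=0$ unless $x$ or $y$ is in $\Gamma$. There are two cases:

- If $y\notin\Gamma$, the inner integral is $O(\omega(t))$.
- If $y\in\Gamma$, it is $O(\|G_t\|_\infty)$. These $y$ have total mass at most $2g(t)+\omega(t)$.

As $\|G_t\|_\infty\le1$, the derivative is $O(\omega(t)+g(t)\|G_t\|_\infty)$. By Lemmas 3.4 and 3.8, the integral of its absolute value over $[0,\tau]$ is $O(\epsilon^{1/8}\eta)$. Moreover,

$$\hat\Psi(t)=\int\varphi\,d\hat\mu_t-(\hat m-m)\int\chi\,d\hat\mu_t,\qquad\int\chi\,d\hat\mu_t=\beta+O(\epsilon).$$

This proves the stated estimate on $[0,\tau]$. Since $\eta=o(e^{-2\beta T})=o(n^{-0.04})$, it follows that $\hat\Psi(\tau)>-\kappa e^{-2\beta\tau}$. Hence $\tau=T$. □

#### 3.2.1 Proof of Lemma 3.8

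**Step 1: Characteristics.** Fix $t\le\tau$ and $x\in\mathbb R$. A bounded measurable vector field has a Filippov solution through every point (Filippov, 1988). Here this is a Lipschitz curve $\gamma$ on $[0,t]$ with $\gamma(t)=x$ and $\dot\gamma(s)\in[\hat v_s(\gamma-),\hat v_s(\gamma+)]$ for almost every $s$. We call it a *characteristic*. By (3), two characteristics satisfy

$$|\gamma(s)-\gamma'(s)|\le e^{t-s}|\gamma(t)-\gamma'(t)|,\qquad s\le t.\tag{9}$$

The agents' trajectories are characteristics, so a characteristic that meets one follows it at all earlier times. Therefore $\hat F_s(\gamma(s))$ varies by at most $1/n$. By (8), a characteristic that ends in $\Gamma$ lies in $\Gamma$ throughout.

The jumps of $\hat v_s$ are at most $2/n$, so $\dot\gamma-v_s(\gamma)=KG_s(\gamma)\pm3/n$. Since $F$ is constant along the flow of $v$,

$$F_{s+h}(\gamma(s+h))=F_s\big(\gamma(s)+h(\dot\gamma-v_s(\gamma))+o(h)\big).$$

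Hence, almost everywhere,

$$\tfrac d{ds}F_s(\gamma(s))=f_s(\gamma)\,\big(KG_s(\gamma)\pm3/n\big).\tag{10}$$

Where $F_s$ is not differentiable, $f_s(\gamma)$ stands for a number between 0 and the local Lipschitz constant of $F_s$. The change of $G$ along $\gamma$ is minus the integral of (10), up to $1/n$.

**Step 2: Global bounds.** Put $U(t)=\|G_t\|_\infty$, $V(t)=\sup_\Gamma|G_t|$ and $W(t)=\int|G_t|$. If $x\in\mathcal A\cup\mathcal B$, then one of $x-1,x+1$ lies in $\Gamma$, and the other lies outside $[0,L]$, where $G_t=0$. So $|KG_t|\le V+W$ on $\mathcal A\cup\mathcal B$. Everywhere, $|KG_t|\le\min\{4U,2U+W\}$. From (10), (6) and Lemma 3.4(iii),

$$V(t)\le C\eta+C\int_0^te^{-20s}U\,ds,\qquad U(t)\le C\eta+C\int_0^t\Big(e^{-20s}U+e^s\big(V+W+\tfrac1n\big)\Big)ds .$$

Next, $W$ is the $L^1$ distance between the two quantile functions. A point $z$ lies between these functions for a set of ranks of measure $|G_t(z)|$. Using $|v_t'(z)|\le f_t(z+1)+f_t(z-1)+1$, we get

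$$\dot W\le\int|\hat v_t-v_t|\,d\hat\mu_t+\int|v_t'|\,|G_t|\le\big(V+W+2\hat gU+\tfrac1n\big)+\big(V+W+2gU\big).$$

Since $\hat g\le g+2V$ and $U\le1$, this is at most $2W+6V+4gU+1/n$.

Let $Y(t)=\eta+\int_0^te^{-20s}U\,ds$. The three inequalities give, in turn, $V\le CY$, $W\le Ce^{2t}Y$ and $U\le Ce^{3t}Y$. Thus $\dot Y\le Ce^{-17t}Y$, so $Y\le C\eta$ and $U\le C\eta e^{3t}$.

For a characteristic ending in $\Gamma$, (10) now yields

$$|F_t(\gamma(t))-F_s(\gamma(s))|\le C\epsilon\eta e^{-17s},\qquad s\le t.\tag{11}$$

Taking $s=0$ and using Definition 3.2(1), we obtain $\omega(t)\le C\epsilon^{1/4}\eta$.

**Step 3: Regularity at early times.** In this step, all times are at most $\min\{\tau,\log\log n\}$. For $\theta\in[1,3]$ let

$$J_s(\theta)=\{x:\ \theta/10\le F_s(x)\le1-\beta-\theta\beta^2/10\},\qquad J_s=J_s(2-e^{-s}).$$

These intervals consist of heavy agents of the continuum. By (8), $v_s\le-1/2$ at the left end of $J_s(\theta)+1$, and $v_s\ge\beta^2/2$ at the right end. For fixed $\theta$ the ends have speed at most $5w$, and increasing $\theta$ moves them inward. So no continuum trajectory enters $J_s$, $J_s+1$ or $J_s(3)+1$.

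No characteristic enters $J_s$ or $J_s+1$ either. Indeed, $\dot\gamma-v_s(\gamma)=O(\eta e^{3s})=o(1)$, and (10) is $O(\eta e^{4s})=o(e^{-s})$.

For a time-dependent function $u$, define

$$[u]_s=\sup\frac{|u_s(x)-u_s(x')|}{(|x-x'|+\eta)^{1/4}},$$

where $x,x'$ are both in $J_s$ or both in $J_s+1$. For $x$ in one of these two intervals, one of $x-1,x+1$ lies in the other interval and one lies outside $[0,L]$. So $[Ku]_s\le[u]_s+2\|u_s\|_\infty$ for $u=f$ and for $u=G$.

By (4), $f$ changes at rate $-fKf$ along trajectories. By (10), $G$ changes at rate $-fKG$ along characteristics, up to a total error $O(e^t/n)$. Both families of curves satisfy (9). Hence

$$[u]_t\le e^t[u]_0+C\int_0^te^{t-s}\Big(e^s[u]_s+\big(e^s+[f]_s\big)\|u_s\|_\infty\Big)ds,\tag{12}$$

with an additional term $C\eta e^t$ when $u=G$.

We first apply (12) to $u=f$, with essential suprema. Since $[f]_0=0$, Gronwall's inequality gives $[f]_t\le\exp(Ce^t)$. This argument works with any positive number in place of $\eta$ in the seminorm. So $f_t$ is Hölder continuous on both intervals, and (10) holds there with the classical derivative. We then apply (12) to $u=G$, for which $[G]_0\le C\eta$, and obtain

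$$[G]_t\le\eta\exp(Ce^t).\tag{13}$$

**Step 4: Decay of $\omega$.** By Step 2 we may assume that $t$ exceeds a large constant. Put $s=\frac12\log(1+t)$, which is in the range of Step 3. Choose a continuum trajectory $z$ with $z(t)\in J_t(3)+1\subset\Gamma$. Then $z(s)\in J_s(3)+1$. By (6), $z(s)$ is at distance at least $ce^{-s}$ from the complement of $J_s+1$.

Let $\gamma$ be any characteristic with $\gamma(t)\in\Gamma$. By (11),

$$|F_s(\gamma(s))-F_s(z(s))|\le g(t)+C\epsilon\eta\le C\epsilon(e^{-20t}+\eta).$$

The lower bound in (6) then gives

$$|\gamma(s)-z(s)|\le\exp\big(C\sqrt{1+t}\,\big)(e^{-20t}+\eta).$$

This is less than $ce^{-s}$, so $\gamma(s)\in J_s+1$. Combining (11) and (13),

$$|G_t(\gamma(t))-G_s(z(s))|\le C\eta e^{-17s}+\tfrac1n+\eta\exp\big(C\sqrt{1+t}\,\big)(e^{-20t}+\eta)^{1/4}.$$

For $t\le20\log n$, the right side is at most $C\eta(1+t)^{-2}$. As $\gamma(t)\in\Gamma$ was arbitrary, this bounds $\omega(t)$. □

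### 3.3 Proof of Lemma 3.7

An agent that stays in $Z_t$ must see just enough of the heavy cluster to offset the pull of the light one. Its presence draws the clusters together, so the required number of heavy neighbors falls. We show that at late times it cannot keep losing these neighbors one by one: eventually, losing one makes it lose them all.

Suppose some agent $i$ is in $\Gamma$ at time $T$. By Lemma 3.4(ii), it lies in $Z_t$ for all $t\le9\log n$.

Classify the agents by their positions at time $\log n$:

- The *left agents* are those in $\mathcal A$. Their positions are $y_1>y_2>\dots>y_N$ and their centroid is $a(t)$.
- The *right agents* are those in $\mathcal B$. There are $N'$ of them and their centroid is $b(t)$.
- The *stragglers* are those in $\Gamma$. There are at most $M$ of them, and they stay between the other two groups.

By (8), a straggler to the right of $y_1+1$ never returns to it.

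**Step 1: The balance of forces.** By (3), the derivative of $y_1-y_N$ is at most $M/n-0.9(y_1-y_N)$. So for $t\in[3\log n,9\log n]$, to which we now restrict ourselves,

$$y_1-y_N\le2M/n\qquad\text{and}\qquad|\dot y_j|\le3M/n.$$

Put $P(t)=N'(b(t)-a(t)-1)$. By Lemma 3.4(i), $P(t)$ lies between $\beta^2n/2$ and $2\beta^2n$. A straggler at $x\in[y_N+1,y_1+1]$ that sees $p$ left agents has $n\dot x=P(t)-p\pm3M$. Therefore

$$n(\dot x-\dot y_j)=P(t)-p\pm6M\qquad\text{for every }j.\tag{14}$$

Internal forces cancel, so only stragglers move the centroids, and $\dot a\ge0$. Agent $i$ sees every right agent at distance at least $\beta/2$, so $\dot b\le-\beta/(2n)$. Hence

$$\dot P\le-\beta^2/3.\tag{15}$$

**Step 2: A narrow window.** Define

$$p_0=\lfloor P(8\log n)\rfloor-7M,\qquad E_t=[y_{p_0}+1,\ y_1+1],\qquad d(t)=y_1-y_{p_0}.$$

Consider the following property of a time interval.

> $(\star)$ At almost every time, each straggler in $E_t$ moves to the right at speed at least $1/(2n)$ relative to both ends of $E_t$.

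While $(\star)$ holds, each straggler passes through the interior of $E_t$ at most once and spends zero time at its ends. Let

$$\Omega=d+2\sum_x(y_1+1-x),$$

where the sum is over the stragglers in the interior of $E_t$. If there are $j$ of them, then (3) gives $\dot d\le j/n-0.9d$, and so $\dot\Omega\le-0.9d$. Each entry into the interior multiplies $\Omega$ by at most 3.

On $[3\log n,8\log n]$, (14) and (15) give $(\star)$, even with speed $M/n$. Each straggler therefore spends at most 2 time units in $E_t$ during this period. At unoccupied times, $\Omega=d$ decays at rate 0.9. Thus there is a time $t_1\in[7\log n,8\log n]$ at which $E_t$ is unoccupied and

$$\Omega(t_1)\le3^M(1+2M)\frac{2M}n\,e^{-0.9(4\log n-2M)}\le3^{-M}n^{-4}.$$

Consequently $d\le n^{-4}$ for as long as $(\star)$ continues to hold after $t_1$, and each straggler then spends at most $2n^{-3}$ time units in $E_t$.

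**Step 3: Property $(\star)$ holds until time $9\log n$.** Suppose it holds up to some time, at least $t_1$, at which $E_t$ is unoccupied. Let $t_0$ be the next time at which $E_t$ is occupied. At $t_0$ some straggler $x$ reaches $y_{p_0}+1$ from the left. So there is $t'\in(t_0-n^{-2},t_0)$, with $E_{t'}$ unoccupied, at which (1) holds and

$$\dot x(t')>\dot y_{p_0}(t')\ge\dot y_1(t').$$

The second inequality follows from (3).

Let $t\in[t_0,t_0+n^{-2}]$, and let $x'$ be any straggler in $E_t$. All positions have changed by $O(n^{-2})$ since time $t'$, and $x'(t)=x(t')+O(n^{-2})$. We compare neighbors at the two times.

- Both $x(t')$ and $x'(t)$ see all stragglers and all right agents. Among the left agents, $x(t')$ sees at least $y_1,\dots,y_{p_0}$, while $x'(t)$ sees at most $y_1,\dots,y_{p_0-1}$. Every lost neighbor pulled to the left, and $y_{p_0}$ contributed $-(1-o(1))/n$. Hence $\dot x'(t)\ge\dot x(t')+(1-o(1))/n$.
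- The agent $y_1$ has gained no neighbors, and any that it lost pulled to the right. Hence $\dot y_1(t)\le\dot y_1(t')+O(n^{-2})$. By (3), also $\dot y_{p_0}(t)\le\dot y_1(t)+O(n^{-2})$.

So $(\star)$ holds on $[t_0,t_0+n^{-2}]$. The window is occupied for at most $2Mn^{-3}$ of this interval, so it is unoccupied at some time in the second half. We repeat the argument from that time, and reach $9\log n$ after finitely many repetitions.

**Step 4: The contradiction.** Let $t_2=9\log n-3$. If agent $i$ were in the interior of $E_t$ at any time in $[t_1,t_2]$, it would pass $y_1+1$ almost at once and leave $Z_t$. It also spends zero time at the ends of $E_t$. So at some time $t\in[t_2-1,t_2]$ it lies to the left of $E_t$ and sees $p\ge p_0$ left agents. By (15) and $\delta=\beta^2/100$,

$$P(t)\le p_0+7M+1-\frac{\beta^2}3(\log n-4)\le p-7M .$$

By (14), agent $i$ now moves to the left at speed at least $M/n$ relative to every left agent. This persists, because $p$ cannot decrease and $P$ cannot increase. Within 2 time units the agent passes $y_N+1$, which is the left end of $Z_t$. This contradicts our assumption. □

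## 4 Instability with High Probability

Lemma 3.4 tolerates a negative margin comparable to the width of the light cluster. That cluster shrinks slowly, so at time $T$ the tolerance is still much larger than the sampling noise. This gives our second result.

**Theorem 4.1.** *Fix a sufficiently small $\epsilon>0$. For every large $n$ there is $L_n\in\mathcal I$ with the following property. With probability at least 0.99, $n$ agents drawn i.i.d. from $f^{L_n}$ converge to two clusters $a<b$, of weights $W_a>W_b$, with*

$$b-a\le1+\frac{W_b}{W_a}-c\,n^{-0.04}.$$

*Proof.* Apply Lemma 3.5 with $\tau=T$ and $y=-\kappa/4$, so that $\Psi(T)=-\frac\kappa4n^{-0.04}$. By Lemma 3.3, the sample is typical with probability at least 0.99. In that case $\hat\Psi(T)=\Psi(T)+O(\eta)$ by Lemma 3.6, and $\Gamma$ is empty at time $T$ by Lemma 3.7. The claim follows from (7). □

## 5 Conclusion

We have shown that a large random population can lose every agent between two clusters, even though one well-placed agent would have merged them. This refutes the stable equilibrium conjecture for the continuous-time model, including for smooth densities.

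Our counterexample requires one parameter to be tuned, and its violation of (2) tends to zero with $n$. It does not decide the conjecture for generic densities or for uniform densities. It would also be interesting to know whether a density with many critical gaps can make the limiting probability of stability arbitrarily small.

# Appendix

## A Proofs for Section 3

### A.1 Proof of Lemma 3.3

Distinctness and unique solvability hold almost surely.

For condition 1, applying $F_0$ reduces us to the uniform distribution on $[0,1]$. Consider the dyadic intervals of length $2^{-j}$ with $2^j\le2n^{2/3}$. By Bernstein's inequality, for $\Lambda_0\ge1$, each has discrepancy above $\Lambda_0n^{-1/2}2^{-j/4}$ with probability at most $2\exp(-c\Lambda_02^{j/2})$. For a large constant $\Lambda_0$, these probabilities sum to at most 0.001.

An interval of length $\lambda$ is a union of at most two dyadic intervals from each level, together with two remainders contained in intervals of the finest level. Outside the exceptional event, its discrepancy is therefore at most $C\Lambda_0(n^{-1/2}\lambda^{1/4}+n^{-2/3})$. This gives condition 1 for a suitable $\Lambda$.

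For condition 2, each interval in question contains one of $O(n)$ grid intervals of length $\ell/4$. Each grid interval has expected count at least $(\log n)/(5w)$. For condition 3, each interval in question lies in one of $O(n)$ subintervals of $\Gamma$ of length at most $4\ell$. Each of these contains more than $M$ agents with probability at most $(4e\epsilon/\delta)^{\delta\log n}\le n^{-2}$. By Chernoff and union bounds, both conditions hold with probability $1-o(1)$. □

### A.2 Proof of Lemma 3.4

We drop the subscript $\nu$. We work on a time interval on which (i) holds and

$$\int_0^te^{2\beta s}g(s)\,ds\le\epsilon^{1/4}.\tag{16}$$

We will prove the other claims there and strictly improve these two. By continuity, the interval then extends to all of $[0,\tau]$. The outer bounds in (i) are automatic, since all agents stay in $[0,L]$.

By (i), we have $g=O(\epsilon)$, $\nu_t(\mathcal A)=1-\beta+O(\epsilon)$ and $\nu_t(\mathcal B)=\beta+O(\epsilon)$. By (8), no agent enters $\Gamma$. No agent enters $Z_t$ either. Indeed, the velocity is at most $-1/2$ just to its left and at least $\beta^2/2$ just to its right, while its ends have speed at most $5w$.

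**Step 1: The centroids.** Let $a$ and $b$ be the centroids of the agents currently in $\mathcal A$ and $\mathcal B$. Internal forces cancel. So these centroids change only through the arrival of mass $O(\epsilon)$ and through the pull of the gap, which is $O(g)$. By (16),

$$a\le w+O(\epsilon^{1/4}),\qquad b\ge L-w-O(\epsilon^{1/4}).$$

The velocity is $\nu_t(\mathcal A)(a-x)\pm g$ on $\mathcal A$ and $\nu_t(\mathcal B)(b-x)\pm g$ on $\mathcal B$. Hence the heavy agents stay below $1.5w$ and the light agents stay above $D-w/2$. This improves (i).

Let $\xi(t)$ be the position of any agent that starts in $[L-w/4,L]$, and put $S=\int_{\mathcal B}(\xi-x)\,d\nu_t(x)$. Then $S(0)\ge\beta w/4-O(\epsilon)$. Arrivals in $\mathcal B$ only increase $S$. Apart from arrivals,

$$\dot S=\nu_t(\mathcal B)\,\dot\xi-\int_{\mathcal B}v_{\nu_t}\,d\nu_t\ge-\nu_t(\mathcal B)\,S-g,$$

because $\dot\xi\ge-S-g$ and the integral is nonpositive. By (16), $S\ge2\kappa e^{-2\beta t}$.

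The integrand of $\Psi$ is nonpositive outside $\mathcal B$. The hypothesis on $\Psi$ therefore gives

$$\nu_t(\mathcal B)(\xi-m-1)\ge S+\Psi\ge\kappa e^{-2\beta t}.$$

The agents that start in $[L-w/4,L]$ have mass at least $\beta/5$. Consequently

$$\nu_t\big([m+1+\rho_t,\infty)\big)\ge\beta/5=2r,\qquad\text{where }\ \rho_t=\tfrac w{20}e^{-2\beta t}.\tag{17}$$

**Step 2: Leaving the gap.** An agent of $\Gamma$ to the right of $Z_t$ has velocity at least $\beta r/2$ by (8), so it leaves $\Gamma$ within time $C$. An agent at $x\in\Gamma$ to the left of $Z_t$ sees everyone on its left. Its velocity is thus at most

$$m-x-\nu_t([x+1,\infty)).$$

There are three cases:

- If $x>m+\rho_t$, the velocity is at most $-(x-m)$.
- If $m-r\le x\le m+\rho_t$, it is at most $-r$, by (17).
- If $x<m-r$, the agent sees no light agent, and its velocity is at most $-r/2$, by (8).

Suppose the agent is to the left of $Z_s$ at time $s$. While it is in the first case, $x-m\le e^{-(t-s)}$. So that case ends by time $(s+C)/(1-2\beta)$. The agent cannot return to it, because $|\dot\rho_t|<r/2$, and it leaves $\Gamma$ by time $2s+C$. This proves (ii).

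**Step 3: The cluster stays dense and the bridge thins.** We choose a length $\ell$ and two rank differences $q$ and $k$:

- In the finite system, $\ell=(\log n)/n$, $q=\lceil100\log n\rceil/n$ and $k=M/n$.
- In the continuum, $\ell>0$ is arbitrarily small, $q=100\ell$ and $k=2\epsilon\ell$.

In both cases $q\ge100\ell$ and $k\le\ell/10$. We claim that:

(a) heavy agents whose ranks differ by $q$ are at distance at most $\ell/2$;

(b) agents in $Z_t$ whose ranks differ by $k$ are at distance at least $2\ell e^{49t}$.

Both claims hold at time 0, where (b) holds throughout $\Gamma$. Suppose they hold up to some time. Speeds are at most 1 and no agent enters $Z_t$. So for a further time $\ell/8$, the distances in (a) remain below $\ell$ and those in (b) remain above $\ell$. During that time, every interval of length $\ell$ in the hull of the heavy agents has mass at least $q$, and every interval of length at most $\ell$ in $Z_t$ has mass at most $k$.

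By (3), a distance $d$ in (a) then satisfies $\dot d\le k-0.9d$, and a distance $d$ in (b) satisfies $\dot d\ge q\lfloor d/\ell\rfloor-d\ge49d$. So (a) and (b) persist, and the claim follows by induction.

**Step 4: The mass of the gap.** Consider two agents in $\Gamma$ at time $t$ whose ranks differ by $k$, and let $s=\max\{0,t/2-C\}$. By (ii) and (b), their distance at time $s$ is at least $2\ell e^{49s}$. Their distance at time $t$ is therefore at least

$$2\ell e^{49s-(t-s)}\ge c\,\ell e^{20t}.$$

In the continuum, letting $\ell\to0$ gives $f_t\le C\epsilon e^{-20t}$ on $\Gamma$. The kernel $\Theta$ in (5) vanishes unless one of its arguments is in $\Gamma$, so $|\dot\Psi|\le Cg$. This proves (iii) and improves (16).

In the finite system, no such pair exists when $t\ge\log n$, which proves (iv). At all times, $g\le k+Ce^{-20t}$. Together with $g=O(\epsilon)$, this gives $g\le k+C\sqrt\epsilon\,e^{-10t}$. The integral in (16) is thus at most $C\sqrt\epsilon+kTn^{0.04}\le\epsilon^{1/4}/2$, which completes the proof. □
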